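# Polynomial complexity of bilevel quasi-monotone Minty variational inequalities with negligible spurious zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bilevel variational inequalities whose lower-level operator is quasi-monotone near the feasible set, with solutions understood in the sense of Minty. Operators are evaluated exactly, and the zeros that are not Minty solutions are assumed to form a negligible set. This holds for all pseudo-monotone operators and, in $\mathbb R^d$, for all real-analytic quasi-monotone ones. For Lipschitz operators and a bounded feasible set, we bring the dual gaps of both levels below $\varepsilon$ with probability one. The number of evaluations and projections is polynomial in $d$ and $\log(1/\varepsilon)$ in $\mathbb R^d$, and polynomial in $1/\varepsilon$ in a separable Hilbert space. The upper-level operator need not be monotone: it only has to satisfy the same assumptions as the lower-level one.

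For a bounded monotone upper level, a simpler projection method needs $O(\varepsilon^{-4})$ evaluations. For a strongly monotone Lipschitz upper level, that method converges in norm even if the feasible set is unbounded and the lower-level operator is merely continuous, provided a Minty solution exists. Exponentially many evaluations are needed if negligibility or exactness is dropped. Dimension-free deterministic methods need $\Omega(\varepsilon^{-2})$ evaluations even in the pseudo-monotone case.

**Keywords.** Bilevel variational inequality, quasi-monotone operator, Minty solution, dual gap, oracle complexity

**2020 Mathematics Subject Classification.** 47J20, 47J25, 65K15, 90C60.

## 1. Introduction

Throughout, $H$ is a separable real Hilbert space and $C\subset H$ is nonempty, closed and convex. Two operators $M$ and $F$ define the bilevel variational inequality problem (BVIP)

$$\text{find } x^*\in\Omega \text{ with } \langle Fx^*,y-x^*\rangle\ge0\quad\forall y\in\Omega, \tag{1}$$

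where $\Omega=\{x\in C:\langle Mx,y-x\rangle\ge0\ \ \forall y\in C\}$.

Most projection methods for the lower level descend from Korpelevich's extragradient method [15] or from the hyperplane method of Solodov and Svaiter [22]. Combined with Yamada's hybrid steepest descent step [25], they give norm convergence for (1) when $M$ is pseudo-monotone and $F$ is strongly monotone; see [23]. Li and Wang [16] took up the quasi-monotone case. Their first method has the form

$$\begin{cases} t_n=w_n-\tau_n\big(w_n-P_C(w_n-\lambda_nMw_n)\big),\\ z_n=P_{\{x\in C:\ \langle Mt_n,\,x-t_n\rangle\le0\}}(w_n),\\ x_{n+1}=z_n-\alpha_n\gamma Fz_n,\end{cases}$$

where $w_n$ is an inertial point and $\tau_n$ comes from an Armijo search.

For $t\in C$, the half-space $\langle Mt,x-t\rangle\le0$ need not contain $\Omega$. It is only guaranteed to contain the closed convex set of Minty solutions,

$$\Omega_D=\{x\in C:\langle My,x-y\rangle\le0\ \ \forall y\in C\}.$$

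For continuous $M$ one has $\Omega_D\subset\Omega$, with equality if $M$ is pseudo-monotone. If $M$ is the gradient of a quasi-convex function, $\Omega_D$ is the set of global minimizers, while $\Omega$ also contains stationary inflection points. The method of [16] can stop at such a point without solving (1) (Example 4.1). Selection over $\Omega$ in fact needs exponentially many evaluations, even when $\Omega\setminus\Omega_D$ is a single point (Example 4.2).

We therefore use Minty solutions at both levels and look for a point of

$$\Gamma=\{x\in\Omega_D:\langle Fy,x-y\rangle\le0\ \ \forall y\in\Omega_D\}.$$

If $M$ and $F$ are continuous and pseudo-monotone, this is exactly the solution set of (1). We call $x\in C$ an *$\varepsilon$-solution* if both dual gaps

$$G_M(x)=\sup_{y\in C}\langle My,x-y\rangle,\qquad G_F(x)=\sup_{y\in\Omega_D}\langle Fy,x-y\rangle \tag{2}$$

are at most $\varepsilon$.

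For monotone problems, dual gaps are the usual measure of accuracy, and their complexity has been studied for one level [18, 19] and for two [9, 12, 21]. Those proofs average iterates and use monotonicity to control the average. Beyond monotonicity, the bounds known to us concern the residual of a single-level problem. When $\Omega_D\ne\emptyset$, Dang and Lan [6] make it small in $O(\varepsilon^{-2})$ steps, and Anagnostides, Farina, Sandholm and Zhang [1] do so in time polynomial in $d$ and $\log(1/\varepsilon)$.

A small residual does not imply a small dual gap, even for pseudo-monotone operators. It is also shown in [1] that making $G_M$ small takes exponentially many evaluations if one only knows that $\Omega_D\ne\emptyset$. We know of no polynomial bound for (2) that covers all Lipschitz pseudo-monotone operators, even with $F=0$.

We obtain such bounds when the zeros that are not Minty solutions are negligible (Definition 2.2). This condition is weaker than the usual assumptions that $M$ does not vanish on $C$ or has finitely many such zeros [17]. With exact evaluations, and with probability one, we prove the following.

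1. Let $C$ be bounded. Let $M$ and $F$ both be Lipschitz and quasi-monotone on a uniform neighbourhood of $C$, with negligible spurious zeros. Then an $\varepsilon$-solution can be found at a cost polynomial in $d$ and $\log(1/\varepsilon)$, or polynomial in $1/\varepsilon$ independently of the dimension (Theorem 3.6). This is the main result.
2. If $F$ is instead monotone and bounded, a simple projection method needs $O(\varepsilon^{-4})$ evaluations (Theorem 3.5).
3. If $F$ is strongly monotone and Lipschitz and $\Omega_D\neq\emptyset$, the same method converges in norm. Here $C$ may be unbounded, and continuity of $M$ replaces the Lipschitz condition (Theorem 3.4).

The proof has two ingredients. First, a large dual gap at $x$ may be caused by a distant point $y$, but it confines the directions of $M$ near $x$ to a cone. A local search therefore either certifies that the gap is small or separates $x$ from $\Omega_D$ by a definite margin. Second, the points that pass this test need not form a convex set, whereas a non-monotone upper level requires one. We make the answers consistent with a single convex set lying between $\Omega_D$ and $\{G_M\le\varepsilon\}$. That set is determined only when the run ends.

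Several devices come from earlier work. Normalized steps are standard in quasi-convex minimization [13]. Collecting operator values near a point until a separating hyperplane appears is the principle of Konnov's combined relaxation methods [14]. The averaging step of Algorithm 3.1 is that of the Lookahead method [26], and its step count follows Polyak's switching scheme [20]. Deep cuts compensate for the lack of interior of $\Omega_D$, as in [1]. We also use the certificates of [19] and the reduction of separation to optimization [10]. Separation oracles with a non-convex acceptance region appear in [5].

Section 2 collects the tools. Section 3 presents the two algorithms and their analysis. Section 4 gives examples and lower bounds, and Section 5 concludes.

## 2. Preliminaries

We write $B(x,R)$ for a closed ball and $P_C$ for the metric projection onto $C$.

**Definition 2.1.** An operator $A:U\to H$ is called

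- (i) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$;
- (ii) *$\beta$-strongly monotone*, with $\beta>0$, if $\langle Ax-Ay,x-y\rangle\ge\beta\|x-y\|^2$;
- (iii) *pseudo-monotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$;
- (iv) *quasi-monotone* if $\langle Ay,x-y\rangle>0$ implies $\langle Ax,x-y\rangle\ge0$.

Each condition is required for all $x,y\in U$.

**Definition 2.2.** Let $\Omega_D(A)$ be the set of Minty solutions of $A$ on $C$, so that $\Omega_D=\Omega_D(M)$. The *spurious zeros* of $A$ are the points of

$$Z(A)=\{x\in C:Ax=0\}\setminus\Omega_D(A).$$

They are *negligible* if there is a Borel probability measure $\nu$ on $C$, with bounded support, such that

$$\nu\{\xi:(1-\lambda)x+\lambda\xi\in Z(A)\}=0\qquad\forall x\in C,\ \lambda\in(0,1).$$

**Remark 2.3.** The spurious zeros are negligible in each of the following cases.

- (i) $A$ is pseudo-monotone or has no zero in $C$. Then $Z(A)=\emptyset$, the measure $\nu$ can be a point mass, and our algorithms are deterministic.
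- (ii) $Z(A)$ is countable. Take $\nu$ uniform on a segment in $C$.
- (iii) $H=\mathbb R^d$ and $Z(A)$ is Lebesgue null in the affine hull of $C$. Take $\nu$ uniform on a relative ball in $C$. This covers every $A$ that is real-analytic near $C$: either $A$ vanishes on $C$, and then $Z(A)=\emptyset$, or its zero set in $C$ is null.

**Lemma 2.4** ([24]). Let $a_n\ge0$ satisfy $a_{n+1}\le(1-b_n)a_n+b_nc_n$, where $b_n\in[0,1]$, $\sum b_n=\infty$ and $\limsup c_n\le0$. Then $a_n\to0$.

**Lemma 2.5** (Knaster–Kuratowski–Mazurkiewicz). Let $t_1,\dots,t_m\in H$. Suppose that closed sets $E_1,\dots,E_m$ satisfy $\operatorname{conv}\{t_i:i\in I\}\subset\bigcup_{i\in I}E_i$ for every nonempty $I\subset\{1,\dots,m\}$. Then $\bigcap_iE_i$ meets $\operatorname{conv}\{t_1,\dots,t_m\}$.

The next lemma lets us treat finite and infinite dimensions together. Its ellipsoid case is the construction of Nemirovski, Onn and Rothblum [19].

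**Lemma 2.6.** Let $Q\ge1$. Put $N=\lceil Q^2\rceil$ or, if $H=\mathbb R^d$, alternatively $N=\lceil2d(d+1)\ln(4Q)\rceil$. For each ball $B(a,R)$ there is a deterministic procedure, called a *search*, with the following behaviour. It proposes points $w_n\in B(a,R)$ one at a time and receives an arbitrary unit vector $g_n$ in reply to each. After at most $N$ proposals it ends and produces weights $\zeta_n\ge0$, with sum one, such that

$$\sum_n\zeta_n\langle g_n,w_n-y\rangle\le R/Q\qquad\forall y\in B(a,R). \tag{3}$$

With the second choice of $N$, it uses $O(Nd^2+d^3)$ arithmetic operations and square roots.

*Proof.* For the first choice, put $w_1=a$ and $w_{n+1}=P_{B(a,R)}(w_n-sg_n)$ with $s=R/\sqrt N$. Summing

$$2s\langle g_n,w_n-y\rangle\le\|w_n-y\|^2-\|w_{n+1}-y\|^2+s^2$$

gives (3) with equal weights.

For the second choice, perform $N$ steps of the central-cut ellipsoid method [10] from $E_1=B(a,R)$. Let $w_n$ be the centre of $E_n$. If $w_n\notin E_1$, do not propose it, and use $g_n=(w_n-a)/\|w_n-a\|$. The support function of $E_n$ has the form $h_n(e)=\langle e,w_n\rangle+\langle e,S_ne\rangle^{1/2}$, and

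$$E_{n+1}\supset\{y\in E_n:\langle g_n,y-w_n\rangle\le0\},\qquad\det S_{n+1}\le \exp\big(-\tfrac1{d+1}\big)\det S_n.$$

Factor $S_{N+1}=T\Delta T^{\mathsf T}$ with $T$ unit triangular and $\Delta$ diagonal. The smallest entry $\Delta_{jj}$ is at most $(R/4Q)^2$, and the $j$th column of $T^{-\mathsf T}$ has norm at least one. Normalizing that column gives a unit vector $e$ with

$$h_{N+1}(e)+h_{N+1}(-e)\le R/(2Q).$$

For any vector $v$, put $\zeta=\max\{0,\langle g_n,S_nv\rangle\}/\langle g_n,S_ng_n\rangle$. The maximum of $\langle v,\cdot\rangle$ on the half-ellipsoid above equals $h_n(v-\zeta g_n)+\zeta\langle g_n,w_n\rangle$, so this number is at most $h_{N+1}(v)$ when $n=N$, and at most $h_{n+1}(v)$ in general. Applying this for $n=N,\dots,1$, starting from $v=\pm e$, gives $\zeta_n^\pm\ge0$ with

$$\pm\langle e,y\rangle+\sum_n\zeta_n^\pm\langle g_n,w_n-y\rangle\le h_{N+1}(\pm e)\qquad\forall y\in E_1.$$

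The terms with $w_n\notin E_1$ are nonnegative, so we delete them. Let $W$ be the sum of all remaining $\zeta_n^\pm$. Adding the two inequalities at $y=a\pm Re$, respectively, gives $2R-2RW\le R/(2Q)$. Hence $W\ge1/2$. Adding them at a common $y$ gives (3) with $\zeta_n=(\zeta_n^++\zeta_n^-)/W$. ∎

## 3. Main results

We use the following conditions on an operator $A$, which will be $M$ or $F$.

**(A1)** $A$ is continuous and quasi-monotone on an open set $U\supset C$.

**(A2)** The spurious zeros of $A$ are negligible, and we can sample a corresponding measure $\nu$.

**(A3)** There are positive constants $D,r,L,V$ such that $\operatorname{diam}C\le D$, $C+B(0,r)\subset U$, $A$ is $L$-Lipschitz on $U$, and $\|Ax\|\le V$ on $C$.

Under (A3), for an accuracy $\varepsilon>0$ we put

$$K=\max\Big\{1,\ \frac{2D}{r},\ \frac{(3V+8LD)D}{\varepsilon}\Big\}.$$

Operator values and projections onto $C$ are exact. To *probe $A$ at $w\in C$ with precision $\sigma$* means to draw a fresh $\xi$ from $\nu$ and evaluate $A$ at

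$$t=(1-\lambda)w+\lambda\xi,\qquad\lambda=\min\Big\{\frac12,\frac{\sigma}{\|w\|+R_\nu}\Big\},$$

where $R_\nu>0$ bounds the norm on the support of $\nu$. Thus $t\in C$ and $\|t-w\|\le\sigma$. By (A2) and conditioning on the earlier draws, with probability one every probe of a run satisfies

$$At\ne0\quad\text{or}\quad t\in\Omega_D(A). \tag{4}$$

We work on this event from now on. Randomness is used for nothing else.

**Lemma 3.1.** Assume (A1), and let $y\in C$ and $R,\varepsilon>0$. There is $\rho>0$ with the following property. If $x\in C\cap B(y,R)$ and $\langle Ay,x-y\rangle>\varepsilon$, then every $t\in C\cap B(x,\rho)$ satisfies

$$t\notin\Omega_D(A),\qquad\langle At,t-y\rangle\ge2\rho\|At\|. \tag{5}$$

Under (A3) and with $R=D$, one can take $\rho=D/K$ for every $y$.

*Proof.* Take $\rho$ with $B(y,2\rho)\subset U$. For $y'$ in this ball,

$$\langle Ay',t-y'\rangle>\varepsilon-3\rho\|Ay\|-(R+3\rho)\|Ay'-Ay\|.$$

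The right side is nonnegative for small $\rho$, by continuity at $y$. Under (A3), with $R=D$ and $\rho=D/K$, we have $2\rho\le r$ and the right side is at least $\varepsilon-(3V+8LD)\rho\ge0$.

Taking $y'=y$ shows that $t\notin\Omega_D(A)$. Quasi-monotonicity gives $\langle At,t-y'\rangle\ge0$ for all $y'\in B(y,2\rho)$, which is the inequality in (5). ∎

The next lemma says that $A$ is properly quasi-monotone in the sense of [7]. Its perturbation argument is close to that of [2].

**Lemma 3.2.** Assume (A1) and (A2). For any $t_1,\dots,t_m\in C$ there is $z\in\operatorname{conv}\{t_1,\dots,t_m\}$ with $\langle At_i,z-t_i\rangle\le0$ for all $i$. If $C$ is bounded, then $\Omega_D(A)\ne\emptyset$.

*Proof.* Suppose that there is no such $z$. By Lemma 2.5, some convex combination $x=\sum_{i\in I}p_it_i$ satisfies $\langle At_i,x-t_i\rangle>0$ for all $i\in I$. Put

$$x'=(1-\lambda)x+\lambda\xi,\qquad t_i'=(1-\lambda)t_i+\lambda\xi.$$

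By continuity, there is $\lambda\in(0,1)$ such that, for all $\xi$ in the support of $\nu$ and all sufficiently small $v\in H$,

$$\langle A(t_i'+v),x'-t_i'-v\rangle>0\qquad\forall i\in I.$$

Taking $v=0$ shows that $x'\notin\Omega_D(A)$. Quasi-monotonicity gives $\langle Ax',x'-t_i'-v\rangle\ge0$. Averaging with the weights $p_i$ yields $\langle Ax',v\rangle\le0$ for all small $v$, so $Ax'=0$. Thus $x'\in Z(A)$ for every $\xi$ in the support of $\nu$, contrary to (A2).

The last assertion follows from the finite intersection property and the weak compactness of $C$. ∎

In the first algorithm, rounds of normalized steps take the place of the Armijo search. A round that travels far moves the current point halfway. A round that stays close certifies it.

---

**Algorithm 3.1** (Normalized projection method for the BVIP)

**Initialization.** Choose $x_1\in C$, numbers $\alpha_n,\delta_n>0$ and integers $m_n\ge1$. Put $s_n=\delta_n/\sqrt{8m_n}$.

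**Iterative step.** Given $x_n$, proceed as follows.

**Step 1.** Set $a=x_n$.

**Step 2** (one round). Set $w_0=a$. For $k=0,\dots,m_n-1$:

- Probe $M$ at $w_k$ with precision $s_n/2$, obtaining $t_k$. If $Mt_k=0$, go to Step 4.
- Put $u_k=Mt_k/\|Mt_k\|$ and $w_{k+1}=P_C(w_k-s_nu_k)$. If $\|w_{k+1}-a\|\ge\delta_n$, go to Step 3.

If the loop finishes, go to Step 4.

**Step 3.** Replace $a$ by $(a+w_{k+1})/2$ and return to Step 2.

**Step 4.** Put $z_n=a$ and $x_{n+1}=P_C(z_n-\alpha_nFz_n)$.

---

Let $j_n$ be the number of executions of Step 3 in iteration $n$.

**Lemma 3.3.** Let $M$ satisfy (A1) and (A2), and let $\Omega_D\ne\emptyset$.

- (i) Each $j_n$ is finite, and $\|z_n-z\|^2\le\|x_n-z\|^2-j_n\delta_n^2/8$ for all $z\in\Omega_D$.
- (ii) Let $y,R,\varepsilon,\rho$ be as in Lemma 3.1 for $A=M$. If $\|z_n-y\|\le R$, $\delta_n\le\rho/2$ and $m_n>8R^2/\rho^2$, then $\langle My,z_n-y\rangle\le\varepsilon$.

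*Proof.* We omit the index $n$ from the parameters. Since $\|t_k-w_k\|\le s/2$, every $y\in C$ satisfies

$$\|w_{k+1}-y\|^2\le\|w_k-y\|^2-2s\langle u_k,t_k-y\rangle+2s^2. \tag{6}$$

(i) For $y=z\in\Omega_D$, the inner product in (6) is nonnegative. Hence $\|w_{k+1}-z\|^2\le\|a-z\|^2+\delta^2/4$ throughout a round. When Step 3 is reached, the parallelogram identity gives

$$\Big\|\frac{a+w_{k+1}}2-z\Big\|^2\le\|a-z\|^2+\frac{\delta^2}8-\frac{\|w_{k+1}-a\|^2}4\le\|a-z\|^2-\frac{\delta^2}8.$$

(ii) Suppose that $\langle My,z_n-y\rangle>\varepsilon$, and consider the last round, in which $a=z_n$. All its probes lie in $B(a,\rho)$. By (4) and (5), none of them is a zero of $M$, and $\langle u_k,t_k-y\rangle\ge2\rho$. The round therefore has $m$ steps and $\|w_m-a\|<\delta$. Summing (6) and using $s\le\rho$, we get

$$2ms\rho\le\|a-y\|^2-\|w_m-y\|^2\le2\langle a-w_m,a-y\rangle\le2\delta R.$$

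Since $ms=\delta\sqrt{m/8}$, this gives $m\le8R^2/\rho^2$, a contradiction. ∎

**Theorem 3.4.** Let $M$ satisfy (A1) and (A2), and let $\Omega_D\ne\emptyset$. Let $F$ be $\beta$-strongly monotone and $L_F$-Lipschitz on $C$. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\delta_n\to0$ and $m_n\to\infty$. Then, with probability one, the sequence $\{x_n\}$ of Algorithm 3.1 converges in norm to the unique point $x^*$ of $\Gamma$.

*Proof.* The set $\Omega_D$ is closed and convex. Hence there is a unique $x^*\in\Omega_D$ with $\langle Fx^*,y-x^*\rangle\ge0$ on $\Omega_D$, and $\Gamma=\{x^*\}$ by Minty's lemma. After discarding finitely many iterations, we may assume that $\alpha_n\le\min\{\beta/L_F^2,1/(2\beta)\}$.

**Claim 1.** *The sequences $\{x_n\}$ and $\{z_n\}$ are bounded.*

The map $I-\alpha_nF$ has Lipschitz constant at most $1-\alpha_n\beta/2$. By Lemma 3.3(i),

$$\|x_{n+1}-x^*\|\le(1-\alpha_n\beta/2)\|x_n-x^*\|+\alpha_n\|Fx^*\|.$$

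Therefore $\|z_n-x^*\|\le\|x_n-x^*\|\le\max\{\|x_1-x^*\|,2\|Fx^*\|/\beta\}$.

**Claim 2.** $\limsup_n\langle Fx^*,x^*-z_n\rangle\le0$.

Fix $y\in C$. Claim 1 and Lemma 3.3(ii), applied for each $\varepsilon>0$, give $\limsup_n\langle My,z_n-y\rangle\le0$. Thus every weak cluster point of $\{z_n\}$ belongs to $\Omega_D$. The claim follows from the definition of $x^*$.

**Claim 3.** $x_n\to x^*$.

Strong monotonicity and Lemma 3.3(i) give

$$\|x_{n+1}-x^*\|^2\le(1-2\alpha_n\beta)\|x_n-x^*\|^2+2\alpha_n\langle Fx^*,x^*-z_n\rangle+\alpha_n^2\|Fz_n\|^2.$$

Lemma 2.4 applies by Claims 1 and 2. ∎

**Theorem 3.5.** Let $M$ satisfy (A1)–(A3), and let $F$ be monotone with $\|Fx\|\le V$ on $C$. Run Algorithm 3.1 with the constant parameters

$$\alpha=\varepsilon/V^2,\qquad\delta=D/(2K),\qquad m=\lfloor8K^2\rfloor+1.$$

Put $J_n=j_1+\dots+j_n$, and stop at the first $n$ for which $n\alpha^2V^2+J_n\delta^2/8\ge D^2$. With probability one, $\bar z=(z_1+\dots+z_n)/n$ is an $\varepsilon$-solution, and the run uses at most $600K^4$ evaluations of $M$ and $2K^2$ evaluations of $F$. There is at most one projection per evaluation.

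*Proof.* Lemma 3.2 gives $\Omega_D\ne\emptyset$. Lemma 3.3(ii), with $R=D$ and $\rho=D/K$, gives $G_M(z_k)\le\varepsilon$ for all $k$. Since $G_M$ is convex, $G_M(\bar z)\le\varepsilon$.

For $y\in\Omega_D$, Lemma 3.3(i) and the monotonicity of $F$ give

$$\|x_{k+1}-y\|^2\le\|x_k-y\|^2-j_k\delta^2/8-2\alpha\langle Fy,z_k-y\rangle+\alpha^2V^2.$$

Summing and using the stopping rule, we obtain

$$2n\alpha\langle Fy,\bar z-y\rangle\le D^2-J_n\delta^2/8+n\alpha^2V^2\le2n\alpha^2V^2.$$

Hence $G_F(\bar z)\le\varepsilon$.

The stopping rule also gives $n\le1+V^2D^2/\varepsilon^2\le2K^2$ and $J_{n-1}\le32K^2$. Lemma 3.3(i) gives $j_n\le32K^2$. There are thus $n+J_n\le66K^2$ rounds, each with at most $9K^2$ probes. ∎

We now remove the monotonicity of $F$. Averaging no longer controls $G_F$. Moreover, a half-space defined by $F$ at a point outside $\Omega_D$ can cut off $\Gamma$. The second algorithm avoids both problems by solving the upper level on a larger convex set, which it constructs during the run.

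Put

$$\rho=D/K,\qquad Q=512K^2,\qquad\tau=D/Q.$$

All searches below are those of Lemma 2.6 with this $Q$. By (3), if a search on a ball of radius at most $D$ runs to its end, then

$$\text{for each } y \text{ in the ball, some proposal satisfies }\ \langle g_n,w_n-y\rangle\le\tau. \tag{7}$$

A *locator* for a convex set $X\subset C$ is a procedure that answers each submitted point $w$ with one of the following:

- a point $p\in X$ with $\|w-p\|\le32\tau$;
- a *cut*, that is, a unit vector $g$ with $\langle g,w-y\rangle\ge8\tau$ for all $y\in X$.

One projection gives a locator $\mathrm{Loc}_C$ for $C$. It returns the point $P_Cw$ if $\|w-P_Cw\|\le32\tau$, and the direction of $w-P_Cw$ otherwise.

---

**Algorithm 3.2** (Nested search method for the BVIP)

**Initialization.** Fix $c\in C$. The inputs and outputs of all calls of $\mathrm{Min}$ are stored for the whole run.

**Procedure $\mathrm{Test}(A,x,\mathcal L)$,** where $\mathcal L$ is a locator. Run a search on $B(x,\rho/2)$. Submit each proposal $w$ to $\mathcal L$. If a cut is returned, use it as the reply. If a point $p$ is returned, probe $A$ at $p$ with precision $\tau$, obtaining $t$, and continue as follows.

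1. If $At=0$, stop and *accept*.
2. Put $u=At/\|At\|$. If $\langle u,x-t\rangle\ge128\tau$, stop and *reject with* $(t,u)$.
3. Otherwise reply $u$.

If the search ends, *accept*.

**Procedure $\mathrm{Min}(e)$,** where $\|e\|=1$. Let this be the $i$th call, put $e_i=e$, and let $(e_j,s_j)$, $j<i$, be the earlier inputs and outputs. Run a search on $B(c,D)$. For a proposal $w$, put $p=P_Cw$ and use the first rule that applies.

1. If $\|w-p\|>2\tau$, reply $(w-p)/\|w-p\|$.
2. If $\langle e_j,s_j-p\rangle>8\tau$ for some $j<i$, reply $-e_j$.
3. If $\mathrm{Test}(M,p,\mathrm{Loc}_C)$ rejects with $(t,u)$, reply $u$.
4. Otherwise record $p$ and reply $e_i$.

Return a point $s_i$ that minimizes $\langle e_i,\cdot\rangle$ among $s_1,\dots,s_{i-1}$ and the points recorded in this call.

**Procedure $\mathrm{Loc}(w)$.** Run a search on $B(0,1)$. For a proposal $h$, compute $s=\mathrm{Min}(-h/\|h\|)$, using any fixed unit input if $h=0$.

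1. If $\langle h,w-s\rangle\ge16\tau$, stop and return the cut $h/\|h\|$.
2. If $s=w$, stop and return the point $s$.
3. Otherwise reply $(s-w)/\|s-w\|$.

If the search ends with weights $\zeta_n$, let $s^{(n)}$ be the point computed for the $n$th proposal. Return the point $\sum_n\mu_ns^{(n)}$, where the $\mu_n$ are proportional to $\zeta_n/\|s^{(n)}-w\|$ and have sum one.

**Main loop.** Run a search on $B(c,D)$. Submit each proposal $w$ to $\mathrm{Loc}$. If a cut is returned, use it as the reply. If a point $x$ is returned, call $\mathrm{Test}(F,x,\mathrm{Loc})$. If the test rejects with $(t,u)$, reply $u$. If it accepts, stop and **output** $x$.

---

**Theorem 3.6.** Let both $M$ and $F$ satisfy (A1)–(A3), with common constants. With probability one, Algorithm 3.2 outputs an $\varepsilon$-solution $x$. With $\varepsilon'=\varepsilon+2D\sqrt{L\varepsilon}$, this point also satisfies

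$$\langle Mx,y-x\rangle\ge-\varepsilon'\quad\forall y\in C,\qquad\langle Fx,y-x\rangle\ge-\varepsilon'\quad\forall y\in\Omega_D. \tag{8}$$

The run uses at most $N^2$ evaluations of $F$, $2N^5$ evaluations of $M$ and $4N^5$ projections onto $C$. One can take

- (i) $N=O(K^4)$ in any separable Hilbert space;
- (ii) $N=O(d^2\log(2K))$ in $\mathbb R^d$. In this case the number of additional arithmetic operations, comparisons and square roots is also polynomial in $d$ and $\log(2K)$.

*Proof.* By Lemma 3.2, $\Omega_D\ne\emptyset$. We establish four claims and then count the operations.

**Claim 1.** *Let $X\subset C$ be convex, let $x\in X$, and let $\mathcal L$ answer as a locator for $X$. If $\mathrm{Test}(A,x,\mathcal L)$ accepts, then $\langle Ay,x-y\rangle\le\varepsilon$ for all $y\in X$.*

Suppose that $\langle Ay,x-y\rangle>\varepsilon$ for some $y\in X$. Every probe $t$ of this test satisfies $\|t-w\|\le33\tau$, and hence $\|t-x\|\le\rho/2+33\tau\le\rho$. By (4) and (5), we have $At\ne0$ and

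$$\langle u,x-y\rangle\ge\langle u,t-y\rangle-\rho\ge\rho.$$

The test can therefore accept only because its search has ended.

Consider the point $q=x+(y-x)/(2K)$, which lies in $X\cap B(x,\rho/2)$. Every cut $g$ from $\mathcal L$ satisfies $\langle g,w-q\rangle\ge8\tau$. Every other reply $u$ satisfies $\langle u,x-q\rangle\ge\rho/(2K)=256\tau$, so

$$\langle u,w-q\rangle=\langle u,x-q\rangle-\langle u,x-t\rangle+\langle u,w-t\rangle\ge(256-128-33)\tau>\tau.$$

This contradicts (7).

**Claim 2.** *Every call of $\mathrm{Min}$ returns a point. Let $X$ be the convex hull of $\Omega_D$ and of all points $s_i$ returned during the entire run. Then*

$$\Omega_D\subset X\subset\{x\in C:G_M(x)\le\varepsilon\},\qquad\langle e_i,s_i-y\rangle\le8\tau\quad\forall i,\ \forall y\in X. \tag{9}$$

We first show by induction that $s_i$ exists and that

$$\langle e_i,s_i-z\rangle\le3\tau\qquad\forall z\in\Omega_D. \tag{10}$$

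Fix $z\in\Omega_D$, and consider a reply $g$ to a proposal $w$ in call $i$.

- Under rule 1, the projection inequality gives $\langle g,w-z\rangle>2\tau$.
- Under rule 2, the induction hypothesis gives
$$\langle g,w-z\rangle=\langle e_j,z-s_j\rangle+\langle e_j,s_j-p\rangle+\langle e_j,p-w\rangle>(-3+8-2)\tau.$$
- Under rule 3, we have $\langle u,t-z\rangle\ge0$ because $t\in C$. Hence $\langle g,w-z\rangle\ge126\tau$.

By (7), some proposal must therefore fall under rule 4 and satisfy $\langle e_i,w-z\rangle\le\tau$. Its recorded point satisfies $\langle e_i,p-z\rangle\le3\tau$. This proves (10).

Every recorded point has $G_M(p)\le\varepsilon$, by Claim 1 applied to $C$. Since $G_M$ is convex and vanishes on $\Omega_D$, the inclusions in (9) follow.

It remains to check the inequality in (9) at $y=s_j$, where $j$ may be smaller or larger than $i$. Let $k$ be the first call that returned this point. If $k\le i$, the choice of $s_i$ gives $\langle e_i,s_i-s_k\rangle\le0$. If $k>i$, the point was recorded in call $k$, so rule 2 did not apply to it, and $\langle e_i,s_i-s_k\rangle\le8\tau$.

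**Claim 3.** *Every answer of $\mathrm{Loc}$ during the run is a valid locator answer for $X$.*

By (9), each proposal $h$ and its point $s$ satisfy $\langle h,y-s\rangle\le8\tau$ for all $y\in X$. If rule 1 applies, then $\langle h,w-y\rangle\ge8\tau$ on $X$. Since $0<\|h\|\le1$, the returned cut is valid. The answer under rule 2 is clearly valid.

Suppose that the search ends, with proposals $h_n$. The returned point $p=\sum\mu_ns^{(n)}$ belongs to $X$. Every submitted $w$ is within distance $D$ of a point of $C$, so $\|s^{(n)}-w\|\le2D$. Thus (3) gives

$$\sum_n\mu_n\langle s^{(n)}-w,h_n-h\rangle\le2D/Q=2\tau\qquad\forall h\in B(0,1).$$

Rule 1 never applied. Hence $\langle w-p,h\rangle\le2\tau+16\tau$ for all $h\in B(0,1)$, and $\|w-p\|\le18\tau$.

**Claim 4.** *The main loop produces an output.*

Suppose that its search ends without one. Let $(t_1,u_1),\dots,(t_m,u_m)$ be the rejections that it received. Each $t_k$ lies in $C$ and within distance $\tau$ of $X$. Lemma 3.2, applied to $F$, gives $z\in\operatorname{conv}\{t_1,\dots,t_m\}$ with $\langle u_k,t_k-z\rangle\ge0$ for all $k$. If $m=0$, take any $z\in X$. In both cases $z\in C$ and $\operatorname{dist}(z,X)\le\tau$.

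By Claim 3, every cut $g$ from $\mathrm{Loc}$ satisfies $\langle g,w-z\rangle\ge7\tau$. Every reply $u_k$ satisfies

$$\langle u_k,w-z\rangle=\langle u_k,w-x\rangle+\langle u_k,x-t_k\rangle+\langle u_k,t_k-z\rangle\ge96\tau.$$

This contradicts (7), and Claim 4 follows.

The output $x$ belongs to $X$, so $G_M(x)\le\varepsilon$ by (9). Claims 1 and 3 give $\langle Fy,x-y\rangle\le\varepsilon$ for all $y\in X$. As $\Omega_D\subset X$, the point $x$ is an $\varepsilon$-solution.

For $y\in X$ and $\lambda\in(0,1]$, apply the last inequality at $x+\lambda(y-x)\in X$. This gives

$$\langle Fx,x-y\rangle\le\varepsilon/\lambda+\lambda LD^2.$$

The choice $\lambda=\min\{1,\sqrt{\varepsilon/(LD^2)}\}$ proves the second part of (8). The same argument on $C$ proves the first part.

Finally, the main loop makes at most $N^2$ probes of $F$ and $N(N+1)$ calls of $\mathrm{Loc}$. Each call of $\mathrm{Loc}$ makes at most $N$ calls of $\mathrm{Min}$. Each of these makes at most $N^2$ probes of $M$ and $N(N+1)$ projections onto $C$. This gives the stated counts. The stored list has at most $2N^3$ entries, so Lemma 2.6 gives the arithmetic bound. ∎

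**Corollary 3.7.** Under the assumptions of Theorem 3.6, $\Gamma\ne\emptyset$. If $x_k$ is an $\varepsilon_k$-solution and $\varepsilon_k\to0$, then every weak cluster point of $\{x_k\}$ belongs to $\Gamma$. If, in addition, $H=\mathbb R^d$ and $C,M,F$ are semialgebraic, there are problem-dependent constants $b,\vartheta>0$ such that every $\varepsilon$-solution satisfies

$$\operatorname{dist}(x,\Gamma)\le b\,\varepsilon^{\vartheta}.$$

For each such problem, a point within $2^{-k}$ of $\Gamma$ therefore costs a number of evaluations polynomial in $k$.

*Proof.* The function $\psi=\max\{G_M,G_F\}$ is convex, Lipschitz and nonnegative on $C$, and its zero set is $\Gamma$. Theorem 3.6 gives $\inf_C\psi=0$. Weak compactness and weak lower semicontinuity prove the first two assertions.

In the semialgebraic case, $\psi$ and $\operatorname{dist}(\cdot,\Gamma)$ are continuous semialgebraic functions with the same zeros on the compact set $C$. By the Łojasiewicz inequality [4, Corollary 2.6.7], a positive power of the second is bounded by a constant multiple of the first. ∎

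## 4. Examples and lower bounds

A nonnegative function times a fixed vector is quasi-monotone. A positive function times a monotone operator is pseudo-monotone. We use both facts below.

**Example 4.1** (A spurious zero traps small steps). Let

$$C=[-1,3],\qquad Mx=\min\{1,x^2(2-x)^2\},\qquad Fx=x-3.$$

Then $\Omega=\{-1,0,2\}$, the solution of (1) is $2$, and $\Gamma=\Omega_D=\{-1\}$. Consider any recursion

$$w_{n+1}=w_n-\sigma_nMw_n+d_n,\qquad0<\sigma\le\sigma_n<\tfrac12,\quad0\le d_n\le\sigma,\quad d_n\to0,$$

with $w_1\in[0,1]$. On $[0,1]$ we have $x^2\le Mx\le2x$. Hence $0\le w_{n+1}\le w_n-\sigma w_n^2+d_n\le1$, and $w_n\to0$.

The inertial points of Algorithm 3.1 in [16] satisfy such a recursion, with $\sigma_n=\tau_n\lambda_n$. In the notation of that paper, take $x_0=x_1=1/2$, $\mu=1$, $\lambda_1<1/2$, $p_n=0$ and a small $\gamma$, and take $\epsilon_{n+1},\phi_{n+1}$ sufficiently small relative to $\gamma\alpha_n$. These parameters are admissible, and the limit $0$ does not solve (1). So Theorem 3.7 of [16] does not hold as stated. Algorithm 3.1 of the present paper converges almost surely to $-1$, by Theorem 3.4 and Remark 2.3(ii).

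**Example 4.2** (Three exponential lower bounds). Let $C$ be the unit ball of $\mathbb R^d$, and let $v$ be a uniformly random unit vector. For each fixed $x\in C$, the event $\langle v,x\rangle\ge1/4$ has probability at most $\exp(-d/32)$ [3, Lemma 2.2].

Suppose that the oracle answers outside $B(v/2,1/4)$ do not depend on $v$, and that a correct output must satisfy $\langle v,x\rangle\ge1/4$. Every point of that ball also satisfies this inequality. Compare any randomized method making $T$ evaluations with its run on the answers that are independent of $v$. A union bound shows that its success probability, averaged over $v$, is at most $(T+1)\exp(-d/32)$. This applies in three situations.

(a) *Negligibility cannot be dropped.* The operator

$$M_vx=-\max\{0,\tfrac14-\|x-v/2\|\}\,v$$

is quasi-monotone and $1$-Lipschitz, and $v$ is a Minty solution. Testing at $y=v/2$ gives $G_{M_v}(x)\ge\frac14(\frac12-\langle v,x\rangle)$. A dual gap of at most $1/16$ thus requires $\langle v,x\rangle\ge1/4$. This bound is of the same kind as Proposition 1.15 of [1].

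(b) *Absolute errors cannot be allowed.* For every $\sigma>0$, the operator $M_v-\sigma v$ is pseudo-monotone, and a dual gap of at most $1/16$ again requires $\langle v,x\rangle\ge1/4$. An oracle with absolute error $\sigma$ may return the values of $M_v$. At the origin, this operator has norm $\sigma$ and dual gap at least $1/8$, so the residual does not control the gap.

(c) *Selection over $\Omega$ is intractable.* Fix a unit vector $e$, and let

$$Mx=\min\{\tfrac14,\|x-v/2\|\}\,e,\qquad Fx=x-2e.$$

Then $\Omega=\{-e,v/2\}$ and $\Omega_D=\{-e\}$. The solution of (1) is $v/2$, because $\langle F(v/2),-e-v/2\rangle=\frac74+\frac12\langle v,e\rangle>0$. Approximating it within distance $1/4$ requires $\langle v,x\rangle\ge1/4$.

For monotone Lipschitz operators, $O(1/\varepsilon)$ evaluations suffice for the dual gap in every dimension [18]. The last example rules out this rate for pseudo-monotone operators. It adds a hidden bump to the smoothed resisting oracle of [11].

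**Example 4.3** (A dimension-free lower bound). *Let $T\ge1$ and $d\ge17T+1$, and let $C$ be the unit ball of $\mathbb R^d$. For every deterministic method that makes $T$ evaluations and returns $x\in C$, there is a $2$-Lipschitz pseudo-monotone operator $M$ on $\mathbb R^d$, bounded in norm by one, such that $G_M(x)\ge1/(128\sqrt T)$.*

Put $n=16T$, $a=1/(8\sqrt n)$ and $\mu=a/(4n)$. For orthonormal vectors $v_1,\dots,v_n$, define

$$\ell_i(x)=\langle v_i,x\rangle-2i\mu\quad(1\le i\le n),\qquad\ell_0(x)=\frac1{4n}\sum_{i=1}^n\langle v_i,x\rangle-a,\qquad f=\max_{0\le i\le n}\ell_i.$$

The function $f$ is convex and $1$-Lipschitz. Hence $Ax=x-\operatorname{prox}_{\mu f}(x)$ is monotone, $1$-Lipschitz and bounded by $\mu$, and $Ax$ depends only on the values of $f$ on $B(x,\mu)$. Put

$$\bar v=n^{-1/2}\sum_iv_i,\qquad y=-\bar v/2,\qquad Mx=Ax+\max\{0,a-\|x-y\|\}\,\bar v.$$

On $B(y,5a/4)$ we have $\ell_i\le-11a/4<-37a/16\le\ell_0$ for $i\ge1$. Thus $A$ is a positive multiple of $\bar v$ on $B(y,a)$. It follows that $M$ is a positive function times $A$, and so is pseudo-monotone. The Lipschitz and norm bounds are immediate.

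We choose the vectors during the run. After the $k$th query $x_k$, take $v_k$ orthogonal to $x_1,\dots,x_k$ and to $v_1,\dots,v_{k-1}$. At the end, take $v_{T+1},\dots,v_n$ orthogonal to all queries, to the output and to the earlier vectors. Then $\langle v_i,x_k\rangle=0$ for $i\ge k$.

On $B(x_k,\mu)$ we therefore have $\ell_i\le\ell_k$ for $i>k$. Since $\max_i\langle v_i,x_k\rangle\ge0$, we also have

$$\max_{i\ge1}\ell_i(x_k)-\ell_0(x_k)\ge a-2n\mu\ge2\mu.$$

Hence $f=\max_{1\le i\le k}\ell_i$ on that ball. Moreover $x_k\notin B(y,a)$, because $\langle v_n,x_k-y\rangle=4a$. So $Mx_k$ depends only on $v_1,\dots,v_k$, and the construction is consistent.

The output satisfies $\langle\bar v,x\rangle\ge-\sqrt{T/n}=-1/4$. Therefore

$$G_M(x)\ge\langle My,x-y\rangle\ge a/4=1/(128\sqrt T).$$

## 5. Conclusions

Bilevel variational inequalities in the sense of Minty have polynomial complexity without monotonicity at either level. It suffices that the feasible set be bounded and that both operators be Lipschitz and quasi-monotone on a uniform neighbourhood of it, have negligible spurious zeros, and be evaluated exactly. For pseudo-monotone data, the algorithms are deterministic and address the original problem (1). The local test also constructs violated Minty inequalities from operator values alone, whereas methods such as [8] rely on an oracle for them.

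Our bounds count oracle calls and exact arithmetic operations, and we make no claim about bit complexity or practical speed. The exponents in Theorem 3.6 have not been optimized. For a pseudo-monotone lower level and a monotone upper level, the best dimension-free deterministic exponent lies between $2$ and $4$, and its value remains open.
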